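# Exact DC decompositions and gradient estimates for nonconvex recourse with continuously distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage stochastic programs whose second stage has a compact feasible set, depends on the first-stage decision through $C^2$ functions, and charges constraint violations by a Lipschitz penalty. For a fixed scenario, the recourse function need not be a difference of convex (DC) functions. For sublinear penalties, we give an exact and explicit DC decomposition of its expectation in two situations. In the first, the second stage is weakly convex (binary variables are allowed) and its linear costs have a bounded, sufficiently decaying density. In the second, it is convex and its right-hand sides have such a density. The convexifying term is the averaged value of a convex program with one fixed regularization parameter, and arbitrary primal-dual solutions yield subgradients of both components. When costs and right-hand sides have a joint density with integrable gradient, no convexity is needed. The expected recourse function is then differentiable, and its gradient is Lipschitz up to a logarithmic factor, with a constant polynomial in the dimension and the data bounds. In that case an $\varepsilon$-stationary point, in mean square, can be computed from $O(\varepsilon^{-4}\log(1/\varepsilon))$ global second-stage solutions and their marginal prices, even for mixed-integer nonlinear recourse.

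**Keywords:** Stochastic Programming, Nonconvex Recourse, DC Programming, Weak Convexity, Chance Constraints

**Mathematics Subject Classification:** 90C15, 90C26, 90C31, 49J52

# 1 Introduction.

This work concerns two-stage stochastic programs of the form

$$\min_{x\in X}\ f_1(x)+F(x),\qquad F(x):=\mathbb E[Q(x;a,b)], \tag{1.1a}$$

$$Q(x;a,b):=\min_{y\in Y}\ q_0(y)+q(x,y)+\langle a,y\rangle+P\big(\psi(x,y)-b\big). \tag{1.1b}$$

Throughout, $X$ is a nonempty polytope in a bounded open convex set $\mathcal O\subset\mathbb R^n$, and $f_1:\mathcal O\to\mathbb R$ is convex. The set $Y\subset\mathbb R^k$ is convex and compact, and $q_0:Y\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The mapping $\Psi:=(q,\psi)$, with values in $\mathbb R\times\mathbb R^m$, is $C^2$ with bounded first and second derivatives on $\mathcal O\times Y$. The penalty $P$ is Lipschitz, and the random vectors $a$ and $b$ are integrable.

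Hard constraints $\psi(x,y)\le b$ are covered whenever they admit an exact penalty. This is so, for instance, for a convex second stage with $q_0=0$, bounded noise and a uniform Slater condition. We consider three settings. In the first two, $P$ is the support function of a convex compact set $\Lambda$, and $a$ and $b$ are independent.

i) *Random costs.* The function $q_0+\frac{\mu_0}2\|\cdot\|^2$ is convex for some $\mu_0\ge0$, and $a$ has an admissible density (Definition 2.1). Neither $q$ nor $\psi$ needs to be convex.

ii) *Random right-hand sides.* The function $q_0+q(x,\cdot)+\langle\lambda,\psi(x,\cdot)\rangle$ is convex for all $x\in\mathcal O$ and $\lambda\in\Lambda$, and $b$ has an admissible density.

iii) *Both.* The pair $(a,b)$ has a density in the Sobolev space $W^{1,1}$. Nothing more is asked of $q_0$ or $P$, so $q_0$ may be the indicator of any nonempty closed subset of $Y$.

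Syrtseva, de Oliveira, Demassey and van Ackooij [18] designed a bundle method for problems whose functions are differences of a convex and a weakly convex function (CwC). Their motivating example is a two-stage program with a smooth convex second stage. No CwC decomposition of its recourse function was available, nor even a subgradient, so they replaced it with a log-barrier approximation. We ask whether the *original* problem has the structure that such algorithms need.

Exact structure has been known under restrictive conditions. Nouiehed, Pang and Razaviyayn [15] prove the DC property for quadratic recourse with fixed Hessian and constraint matrices. Atenas et al. [2] treat recourse functions that are upper-$C^2$ in each scenario. Li and Cui [11] use partial Moreau envelopes for concave-convex objectives and jointly convex constraints, while [5, 13] use barriers. For definable data, Lagrangian gradients belong to a conservative field [4], which may be larger than the Clarke subdifferential.

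The regularizing effect of a density is classical for convex recourse [17]. For nonconvex second stages it is known when the parameter shifts the right-hand side [16] or the linear cost [1, 3], in which case $F$ is a convolution. For general Lipschitz functions, stochastic methods reach Goldstein stationarity [7], whereas getting close to a point with a small subgradient is intractable [10].

Our first result (Theorem 4.1) concerns settings i) and ii). Let $F_\mu$ be the averaged value of a convex regularization of (1.1b), with a *fixed* parameter $\mu$ and an enlarged weight in place of the density. In the identity

$$F=(F+2F_\mu)-2F_\mu ,$$

both $F+2F_\mu$ and $F_\mu$ are weakly convex in setting i), and both are weakly concave in setting ii), with explicit moduli. The regularized problem thus decomposes $F$ without any approximation error, and the method of [18] applies to (1.1) itself. The same estimate covers the Conditional Value-at-Risk, and chance constraints with convex recourse and smooth densities.

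Our second result (Theorem 5.4) concerns setting iii). There $F$ is continuously differentiable, and $\nabla F$ has a modulus of continuity of order $\delta\log(1/\delta)$. The constant is polynomial and does not depend on $q_0$. Up to a logarithm, stationary points can then be found with as many samples as stochastic gradient methods need on smooth problems.

**Example 1.1** (Decision-dependent recourse matrix)**.** Let $q(x,y)=\langle c(x),y\rangle$, $\psi(x,y)=W(x)y+T(x)$ and $P(z)=N\max\{0,z_1,\dots,z_m\}$. Products of first- and second-stage variables of this kind occur in the investment model of [18, § 6.1]. Since $W$ depends on $x$, a change of $x$ is not a translation of $(a,b)$. Continuous recourse with Gaussian demand falls under ii). Recourse with on/off decisions and Gaussian costs falls under i), by Remark 4.2. If $(a,b)$ is a nondegenerate Gaussian vector, setting iii) allows arbitrary combinatorial restrictions on $y$. □

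The proofs borrow several tools. The first result uses the notion of a control function [20], the Hopf–Cole transformation [9], and an $L^1$ contraction familiar from Hamilton–Jacobi equations [12]. The second combines the stability of perturbed minimizers [1, 3] with a commutator estimate in the style of [6] and a div–curl cancellation [14].

Section 2 collects the prerequisites. Section 3 proves an inequality for averaged marginal functions, which Section 4 applies to settings i) and ii). Section 5 deals with setting iii). Section 6 shows by examples what fails without our hypotheses.

**Notation** Norms are Euclidean, or the induced operator norms, and $[s]_+=\max\{s,0\}$. We write $\log_2^+s=[\log_2s]_+$, and $i_Y$ for the indicator function of $Y$. On $\mathcal O\times Y$, the constant $G>0$ bounds $\nabla_x\Psi$, and $L>0$ bounds each of the bilinear maps $\nabla^2_{xx}\Psi$, $\nabla^2_{xy}\Psi$ and $\nabla^2_{yy}\Psi$. We set $M:=(1+\mathrm{Lip}(P)^2)^{1/2}$ and $D:=\operatorname{diam}Y$. Finally, $Z$ is a standard Gaussian vector in $\mathbb R^k$.

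# 2 Definitions and prerequisites

A function $\mathsf f$ is *weakly convex* if $\mathsf f+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\geq 0$. Given $x_0,x_1\in\mathcal O$ and $\theta\in[0,1]$, put $x_\theta=(1-\theta)x_0+\theta x_1$ and

$$\operatorname{gap}\mathsf f:=(1-\theta)\mathsf f(x_0)+\theta\mathsf f(x_1)-\mathsf f(x_\theta).$$

Convexity means that all such gaps are nonnegative. For functions of several arguments, the gap is taken in $x$.

Fix a nonempty convex compact set $K\subset\mathbb R^k$ and a number $\tau>0$.

**Definition 2.1.** A Borel function $p\ge0$ is *admissible* if $(1+\|z\|)\sup_{\|a-z\|<1}p(a)$ is integrable in $z$. A Borel function $\tilde p$ is a *$\tau K$-majorant* of $p$ if $(1+\|z\|)\tilde p(z)$ is integrable and

$$p(a)\le\tilde p(a-\tau y)\qquad\text{for all } a\in\mathbb R^k,\ y\in K. \tag{2.1}$$

Gaussian densities and bounded densities with bounded support are admissible. Every admissible $p$ has a majorant, namely $\tilde p(z)=\sup_{\|a-z\|<r}p(a)$ with $r>\tau\max_K\|y\|$.

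Let $\mathcal C$ be the class of concave $C^1$ functions on $\mathbb R^k$ with gradients in $K$. For $u\in\mathcal C$, consider the Moreau envelope

$$Su(a):=\min_z\ u(z)+\tfrac1{2\tau}\|z-a\|^2. \tag{2.2}$$

Writing $z=a+z'$ shows that $Su$ is a minimum of concave functions of $a$. Hence it is concave and differentiable almost everywhere (a.e.).

**Proposition 2.2.** *Let $u\in\mathcal C$ and let $\tilde p$ be a $\tau K$-majorant of $p$. For a.e. $a$, the minimizer in (2.2) is $z_u(a):=a-\tau\nabla Su(a)$. Moreover:*

*i) $\int p(a)\,\phi(z_u(a))\,da\le\int\tilde p\,\phi$ for every Borel function $\phi\ge0$;*

*ii) if $u'\in\mathcal C$ and $u'\ge u$, then $Su'\ge Su$ and $\int p\,(Su'-Su)\le\int\tilde p\,(u'-u)$.*

*Proof.* A minimizer $z$ satisfies $z=a-\tau\nabla u(z)$. Testing (2.2) at $a'$ with the point $z+a'-a$ shows that $\nabla u(z)\in K$ is a supergradient of $Su$ at $a$. This gives the formula for $z_u$.

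Concavity of $Su$ yields $\langle z_u(a)-z_u(a'),a-a'\rangle\ge\|a-a'\|^2$. So $z_u$ has a 1-Lipschitz inverse on its range, and the image of Lebesgue measure under $z_u$ is at most Lebesgue measure. Since $p\le\tilde p\circ z_u$ by (2.1), item i) follows. For item ii), note that $Su'-Su\le(u'-u)\circ z_u$. □

# 3 Averaged marginal functions

The operator $S$ is concave in $u$. The next lemma bounds the resulting Jensen gap using first derivatives only. It is the main step toward the decomposition.

**Lemma 3.1.** *Let $u_0,u_1\in\mathcal C$ and $u_\theta=(1-\theta)u_0+\theta u_1$, and let $\tilde p$ be a $\tau K$-majorant of $p$. Then*

$$\int p\,\big[Su_\theta-(1-\theta)Su_0-\theta Su_1\big]\le\frac\tau2\,\theta(1-\theta)\int\tilde p\,\|\nabla u_1-\nabla u_0\|^2. \tag{3.1}$$

*Proof.* Let $\eta=u_1-u_0$. For $\nu>0$, $t\in(0,\tau]$ and $s\in[0,1]$, define

$$\varphi(t,s,a):=-\nu\log\mathbb E\exp\big(-u_s(a+\sqrt{\nu t}\,Z)/\nu\big).$$

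Below, $\nabla$, $\operatorname{div}$ and the Laplacian $\Delta$ act on $a$. The function $\varphi$ is smooth and has three properties.

a) It is concave in $a$, because mixtures of log-convex functions are log-convex. Its gradient is an average of gradients of $u_s$, so $\nabla\varphi\in K$.

b) The function $\varphi-\|a\|^2/(2t)$ is jointly concave in $(s,a)$. Indeed, up to a term independent of $(s,a)$, it equals
$$-\nu\log\int\exp\Big(-\tfrac1\nu\big[u_0(z)+s\eta(z)+\tfrac{\|z\|^2}{2t}-\tfrac{\langle z,a\rangle}t\big]\Big)dz,$$
and the exponent is affine in $(s,a)$.

c) Since $e^{-\varphi/\nu}$ solves the heat equation, $\partial_t\varphi=\frac\nu2\Delta\varphi-\frac12\|\nabla\varphi\|^2$.

Put $\zeta:=-\partial_s^2\varphi\ge0$. Differentiating c) twice in $s$ gives

$$\partial_t\zeta=\tfrac\nu2\Delta\zeta-\langle\nabla\varphi,\nabla\zeta\rangle+\|\nabla\partial_s\varphi\|^2.$$

By b), the matrix

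$$\begin{pmatrix}\zeta&-(\nabla\partial_s\varphi)^\top\\-\nabla\partial_s\varphi&t^{-1}I-\nabla^2\varphi\end{pmatrix}$$

is positive semidefinite. By a), the largest eigenvalue of its lower diagonal block is at most $t^{-1}-\Delta\varphi$. Therefore $\|\nabla\partial_s\varphi\|^2\le\zeta\,(t^{-1}-\Delta\varphi)$, and $\chi:=\zeta/t$ satisfies

$$\partial_t\chi\le\tfrac\nu2\Delta\chi-\operatorname{div}(\chi\nabla\varphi). \tag{3.2}$$

Direct differentiation shows that $\chi$ is the variance of $[\eta(a+\sqrt{\nu t}Z)-\eta(a)]/\sqrt{\nu t}$ when the law of $Z$ is reweighted proportionally to $\exp(-[u_s(a+\sqrt{\nu t}Z)-u_s(a)]/\nu)$. Both $\eta$ and $u_s$ are Lipschitz and $C^1$. Hence, for fixed $\nu$, the function $\chi$ is bounded and extends continuously to $t=0$ with value $\|\nabla\eta\|^2$. Derivatives in $(t,a)$ only insert polynomials in $Z$ into these expectations. So the derivatives of $\chi$ and $\nabla\varphi$ are bounded when $t$ stays away from $0$.

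Let $A$ be a nonempty compact set and $\delta>0$. Lemma A.1, applied to (3.2), gives

$$\int_A\zeta(\tau,s,a)\,da\le\tau e^{2\delta+\nu C_\delta}\int e^{-\operatorname{dist}(z,A-\tau K)/\delta}\|\nabla\eta(z)\|^2dz.$$

Multiply by $\min\{s(1-\theta),\theta(1-s)\}$, whose integral over $s\in[0,1]$ is $\theta(1-\theta)/2$, and integrate in $s$. The left side becomes

$$\int_A[\varphi(\tau,\theta,a)-(1-\theta)\varphi(\tau,0,a)-\theta\varphi(\tau,1,a)]\,da,$$

with a nonnegative integrand. By Laplace's method, $\varphi(\tau,s,a)\to Su_s(a)$ as $\nu\downarrow0$. Apply Fatou's lemma and then let $\delta\downarrow0$. This proves (3.1) with $p$ and $\tilde p$ replaced by the characteristic functions of $A$ and $A-\tau K$.

If $A\subset\{p>c\}$, then $A-\tau K\subset\{\tilde p>c\}$ by (2.1). Taking the supremum over such compact sets and integrating over $c>0$ gives (3.1). □

Now let $w:\mathcal O\times\mathbb R^k\to\mathbb R\cup\{+\infty\}$ satisfy the following conditions:

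- $w(x,\cdot)$ is proper and lower semicontinuous, with a domain that lies in $K$ and does not depend on $x$;
- $w(\cdot,y)$ is Lipschitz, uniformly for $y$ in this domain;
- $w(x,y)+\frac\mu2\|y\|^2$ is jointly convex, for some $\mu>0$.

Take $\tau=2\mu$, let $\tilde p$ be a $2\mu K$-majorant of $p$, and define

$$V(x,a):=\min_y\ w(x,y)+\langle a,y\rangle,\qquad \mathcal V(x):=\int p(a)V(x,a)\,da,$$

$$U(x,z):=\min_y\ w(x,y)+\mu\|y\|^2+\langle z,y\rangle,\qquad \mathcal U(x):=\int\tilde p(z)U(x,z)\,dz.$$

**Theorem 3.2.** *Under these conditions, for all $x_0,x_1\in\mathcal O$ and $\theta\in[0,1]$,*

$$\int p\,[\operatorname{gap}V]_+\le\operatorname{gap}\mathcal U\qquad\text{and}\qquad\int p\,[-\operatorname{gap}V]_+\le2\operatorname{gap}\mathcal U. \tag{3.3}$$

*In particular, $\mathcal U$, $\mathcal U-\mathcal V$ and $\mathcal V+2\,\mathcal U$ are convex.*

*Proof.* The problem defining $U$ is strongly convex in $y$. Hence $U(x,\cdot)\in\mathcal C$, and its gradient is the unique minimizer. Since

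$$\min_z\ \langle z,y\rangle+\tfrac1{4\mu}\|z-a\|^2=\langle a,y\rangle-\mu\|y\|^2,$$

we have $V(x,\cdot)=S\,U(x,\cdot)$.

Let $u_i=U(x_i,\cdot)$ for $i=0,1$, let $u_\theta$ be as in Lemma 3.1, and let $u=U(x_\theta,\cdot)$. Test the problem defining $u(z)$ with $y=\nabla u_\theta(z)$. Joint convexity gives

$$\operatorname{gap}U=u_\theta-u\ge\tfrac\mu2\,\theta(1-\theta)\|\nabla u_1-\nabla u_0\|^2. \tag{3.4}$$

Now write

$$\operatorname{gap}V=\big[Su_\theta-Su\big]-\big[Su_\theta-(1-\theta)Su_0-\theta Su_1\big].$$

Both brackets are nonnegative. By Proposition 2.2 ii), the integral of the first against $p$ is at most $\operatorname{gap}\mathcal U$. By Lemma 3.1 and (3.4), that of the second is at most $2\operatorname{gap}\mathcal U$. This proves (3.3), and the convexity statements follow. □

Algorithms also need subgradients. Put $z_x(a):=a-2\mu\nabla_aV(x,a)$, and let $U'(x,z;d)$ be the directional derivative of the convex function $U(\cdot,z)$.

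**Proposition 3.3.** *For all $x\in\mathcal O$ and $d\in\mathbb R^n$,*

$$\mathcal V'(x;d)=\int p(a)\,U'(x,z_x(a);d)\,da. \tag{3.5}$$

*Consequently, any measurable selections $g(a)\in\partial_xU(x,z_x(a))$ and $\tilde g(z)\in\partial_xU(x,z)$ satisfy*

$$\int\tilde p\,\tilde g\in\partial\,\mathcal U(x)\qquad\text{and}\qquad\int p\,g+2\int\tilde p\,\tilde g\in\partial(\mathcal V+2\,\mathcal U)(x).$$

*Proof.* The quotients $\delta_t(z):=[U(x+td,z)-U(x,z)]/t$ are continuous and uniformly bounded. They decrease to $\delta_0(z):=U'(x,z;d)$ as $t\downarrow0$. Testing each of two envelopes with the minimizer of the other gives, for a.e. $a$,

$$\delta_t(z_{x+td}(a))\le\frac{V(x+td,a)-V(x,a)}t\le\delta_t(z_x(a)).$$

The right inequality bounds the upper limit of the difference quotients of $\mathcal V$ by the integral in (3.5).

For the lower limit, fix a small $s>0$. As $\delta_t\ge\delta_s-(\delta_s-\delta_0)$, Proposition 2.2 i) gives

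$$\int p\,\delta_t(z_{x+td})\ge\int p\,\delta_s(z_{x+td})-\int\tilde p\,(\delta_s-\delta_0).$$

Along any sequence $t\downarrow0$ we have $z_{x+td}\to z_x$ a.e., because gradients of pointwise convergent concave functions converge a.e. Letting $t\downarrow0$ and then $s\downarrow0$ proves (3.5). The inclusions follow by comparing with the directional derivatives of the convex functions $\mathcal U$ and $\mathcal V+2\,\mathcal U$. □

# 4 Exact decompositions

## 4.1 The expected recourse function

We define a regularized recourse function $Q_\mu$ and a constant $\kappa$ as follows.

- In setting i), let $\mu=\mu_0+2LM$, $\kappa=2LM$ and $K=Y$. Add $\mu\|y\|^2$ to the objective of (1.1b). Let $p$ be the density of $a$.
- In setting ii), let $\mu>0$ be arbitrary, $\kappa=LM+G^2/\mu$ and $K=\Lambda$. Replace $P$ with the Huber-type penalty $P_\mu(z)=\max_{\lambda\in\Lambda}\langle\lambda,z\rangle-\mu\|\lambda\|^2$. Let $p$ be the density of $b$.

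In both cases, evaluating $Q_\mu$ is a convex program. Let $\tilde p$ be a $2\mu K$-majorant of $p$, and let $\omega=\int\tilde p$. We write $\tilde{\mathbb E}$ for the expectation with $p$ replaced by $\tilde p$, and set $F_\mu(x):=\tilde{\mathbb E}[Q_\mu(x;a,b)]$.

A *primal-dual solution* of (1.1b) consists of a global solution $y$ and a multiplier $\lambda\in\partial P(\psi(x,y)-b)$ such that $y$ is stationary on $Y$ for the Lagrangian

$$\mathcal L(x,y,\lambda):=q_0(y)+q(x,y)+\langle a,y\rangle+\langle\lambda,\psi(x,y)-b\rangle.$$

The definition for $Q_\mu$ is analogous. In either case $\nabla_x\mathcal L=\nabla_xq+\nabla_x\psi^\top\lambda$.

**Theorem 4.1** (Exact decomposition)**.** *Take the upper signs in setting i) and the lower signs in setting ii). The functions*

$$h_1:=\pm(F+2F_\mu)+\tfrac{\kappa(1+2\omega)}2\|\cdot\|^2\qquad\text{and}\qquad h_2:=\pm2F_\mu+\tfrac{\kappa(1+2\omega)}2\|\cdot\|^2$$

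*are convex on $\mathcal O$, and $F=\pm(h_1-h_2)$.*

*Furthermore, let $g=\mathbb E[\nabla_x\mathcal L]$ and $\tilde g=\tilde{\mathbb E}[\nabla_x\mathcal L]$ be computed from arbitrary measurable primal-dual solutions of $Q(x;\cdot)$ and $Q_\mu(x;\cdot)$, respectively. Then*

$$\pm(g+2\tilde g)+\kappa(1+2\omega)x\in\partial h_1(x)\qquad\text{and}\qquad\pm2\tilde g+\kappa(1+2\omega)x\in\partial h_2(x).$$

*Proof.* Convexity and subgradient inequalities are preserved by expectations. By independence, we may therefore fix $b$ in setting i) and $a$ in setting ii).

In setting i), let $w=\max_{\lambda\in\Lambda}w^\lambda$, where

$$w^\lambda(x,y)=\tfrac\kappa2\|x\|^2+q(x,y)+\langle\lambda,\psi(x,y)-b\rangle+q_0(y)+i_Y(y).$$

Add $LM\|y\|^2$ to the first three terms. The second derivative of the sum in a direction $(d,e)$ is at least $LM(\|d\|-\|e\|)^2$. Hence each $w^\lambda+\frac\mu2\|y\|^2$ is convex.

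In setting ii), the variable $\lambda$ plays the role of $y$ in Section 3, and $b$ that of $a$. Let $w=\sup_{y\in\operatorname{dom}q_0}w^y$, where

$$w^y(x,\lambda)=\tfrac\kappa2\|x\|^2-q_0(y)-q(x,y)-\langle a,y\rangle-\langle\lambda,\psi(x,y)\rangle+i_\Lambda(\lambda).$$

On $\mathcal O\times\Lambda$, the second derivative of $w^y+\frac\mu2\|\lambda\|^2$ is at least $\frac{G^2}\mu\|d\|^2-2G\|d\|\|e\|+\mu\|e\|^2\ge0$.

In both settings, $w$ meets the conditions of Section 3. Directly in setting i), and by the minimax theorem in setting ii),

$$\mathcal V=\pm F+\tfrac\kappa2\|\cdot\|^2\qquad\text{and}\qquad\mathcal U=\pm F_\mu+\tfrac{\kappa\omega}2\|\cdot\|^2. \tag{4.1}$$

Thus $h_1=\mathcal V+2\,\mathcal U$ and $h_2=2\,\mathcal U+\frac\kappa2\|\cdot\|^2$ are convex by Theorem 3.2.

For the subgradients, we use the notation of Section 3. A primal-dual solution provides a minimizer $y$ for $V(x,a)$ and a member $w^\iota$ of the above family. This member equals $w$ at $(x,y)$, and $y$ is stationary for $w^\iota(x,\cdot)+\langle a,\cdot\rangle$. Put $z=a-2\mu y$, which is $z_x(a)$ for a.e. $a$.

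The function $w^\iota+\mu\|y\|^2+\langle z,y\rangle$ is jointly convex, and is the sum of a smooth function and a function of $y$ alone. It therefore has the subgradient $(\nabla_xw^\iota,0)$ at $(x,y)$. It also minorizes the objective defining $U(\cdot,z)$, with equality at $(x,y)$. Hence

$$\nabla_xw^\iota=\kappa x\pm\nabla_x\mathcal L\in\partial_xU(x,z).$$

The same argument applies to primal-dual solutions of the regularized problem at any $z$. Proposition 3.3 completes the proof. □

**Remark 4.2** (Binary variables)**.** Suppose that $Y=Y_c\times\operatorname{conv}\mathcal Z$ and $q_0(y_c,z)=i_{\mathcal Z}(z)$, for an arbitrary nonempty $\mathcal Z\subset\{0,1\}^j$. Write $z\in\operatorname{conv}\mathcal Z$ as the mean of a $\mathcal Z$-valued random vector $\xi$, with independent copy $\xi'$. Then

$$\textstyle\sum_iz_i(1-z_i)=\frac12\mathbb E\|\xi-\xi'\|^2\ge\frac12\mathbb E\|\xi-\xi'\|\ge\frac12\mathbb E\|\xi-z\|.$$

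Let $N$ be twice a Lipschitz constant of $q+P(\psi-b)$ in $z$. Averaging the objective over $\xi$ shows that replacing $i_{\mathcal Z}$ with $N\sum_iz_i(1-z_i)$ leaves $Q$ unchanged, for every $a$. This new $q_0$ is weakly convex, so setting i) applies. □

**Remark 4.3** (Size of the constants)**.** In setting ii), suppose that $\log p$ is $\sigma^{-1}$-Lipschitz. With $\mu=\sigma/(2M)$ we may take $\tilde p=e\,p$. Then $\omega=e$ and $\kappa=LM+2MG^2/\sigma$, with no explicit dependence on the dimension. In setting i), $\mu$ is not free, and $\omega$ can be exponentially large in $k$ when the noise is small. □

## 4.2 Risk measures, chance constraints and the bundle method

Inequality (3.3) bounds the absolute value of the gap, so it also applies to nonlinear functionals of the cost.

**Corollary 4.4.** *In setting i) or ii), let $\mathcal R$ be a convex $C$-Lipschitz functional on $L^1$, such as the Conditional Value-at-Risk at level $\alpha$, for which $C=1/(1-\alpha)$. With $\mathcal U$ as in (4.1), the function $x\mapsto\mathcal R(Q(x;\cdot))+C\big(3\,\mathcal U(x)+\frac\kappa2\|x\|^2\big)$ is convex.*

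*Proof.* Convexity and Lipschitz continuity give $\operatorname{gap}\mathcal R(Q)\ge-C\,\mathbb E|\operatorname{gap}Q|$. By (3.3), $\mathbb E|\operatorname{gap}Q|\le\operatorname{gap}(3\,\mathcal U+\frac\kappa2\|\cdot\|^2)$. □

Chance constraints are commonly approximated by DC constraints [19]. For convex recourse, the following representation is exact. Let

$$\pi(x):=\mathbb P\big[\text{no } y\in Y \text{ satisfies }\psi(x,y)\le b\big].$$

**Corollary 4.5.** *Let each $\psi_i(x,\cdot)$ be convex, and let $b$ have a $C^1$ density $p$ such that $\|\nabla p\|$ is admissible. Put $p':=\sum_i\partial p/\partial b_i$. Form $w$ as in setting ii), with $q_0=q=0$, $a=0$ and $\Lambda=\{\lambda\ge0:\sum_i\lambda_i\le1\}$. Define $\mathcal V_\pm$ from the weights $[\pm p']_+$, and $\mathcal U$ from a $2\mu\Lambda$-majorant of $|p'|$. Then*

$$\pi=(\mathcal V_-+2\,\mathcal U)-(\mathcal V_++2\,\mathcal U),$$

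*and both terms are convex, with subgradients given by Proposition 3.3.*

*Proof.* Here $Q(x;0,b)=[\min_y\max_i(\psi_i(x,y)-b_i)]_+$, and infeasibility means $Q>0$. Almost everywhere, the derivative of $Q$ in $b$ along $(1,\dots,1)$ is $-1$ on $\{Q>0\}$ and $0$ elsewhere. Integration by parts gives $\pi=\int p'Q$. Since $\int p'=0$ and $V=\frac\kappa2\|x\|^2-Q$, we obtain $\pi=\mathcal V_--\mathcal V_+$. Theorem 3.2 applies to both weights. □

Theorem 5.8 of [18] concerns a CwC objective and a CwC constraint on a polytope, given by value and subgradient oracles. It states that, with zero tolerance, every cluster point of the bundle method's stability centers is critical for the associated improvement function. Theorem 4.1 and Corollary 4.5 supply these oracles for (1.1), with or without a constraint $\pi(x)\le\alpha$, provided that the integrals are evaluated exactly.

Criticality depends on the decomposition and can be weaker than stationarity. Without the chance constraint, the two agree at any point $\bar x$ where $F_\mu$ is differentiable. Indeed, the convex functions $\mathcal V+2\,\mathcal U$ and $\mathcal U-\mathcal V$ add up to $3\,\mathcal U$, so both are then differentiable at $\bar x$.

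# 5 Gradient estimates without convexity

We turn to setting iii). Let $p$ now be the joint density of $(a,b)$, and define

$$I_a:=\int\|\nabla_ap\|,\qquad I_b:=\int\|\nabla_bp\|,\qquad\Gamma:=LM+kL^2M^2DI_a+G^2MI_b. \tag{5.1}$$

For a Gaussian law with covariance at least $\sigma^2I$, we have $I_a\le\sqrt k/\sigma$ and $I_b\le\sqrt m/\sigma$.

For every $x$, the Lipschitz function $Q(x;\cdot,\cdot)$ is differentiable a.e. At such points $y=\nabla_aQ$ is the unique solution of (1.1b), and we call $\lambda=-\nabla_bQ$ the vector of *marginal prices*. If $P$ is differentiable, then $\lambda=\nabla P(\psi(x,y)-b)$. Our candidate for $\nabla F(x)$ is

$$g(x):=\mathbb E\big[\nabla_xq(x,y)+\nabla_x\psi(x,y)^\top\lambda\big]. \tag{5.2}$$

The prices $\lambda$ can oscillate arbitrarily fast, so we cannot estimate the integrand in (5.2) scenario by scenario. We use a transport equation satisfied by $Q$ instead.

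## 5.1 The main ingredients: transport equation and smoothed solutions

We first reduce to $q=0$. Let $b_0$ be an independent centered Gaussian variable. Then $Q-b_0$ has the form (1.1b) with $q=0$, with $\Psi$ in place of $\psi$, with right-hand side $(b_0,b)$, and with the $M$-Lipschitz penalty $(z_0,z)\mapsto z_0+P(z)$. This changes neither $F$, $g$ nor $I_a$. The change in $I_b$ vanishes as the variance of $b_0$ tends to infinity. So, until the end of Section 5.2, we assume that $q=0$ and that $P$ is $M$-Lipschitz.

Fix unit vectors $d,e\in\mathbb R^n$ and a segment $x_t=x+td$, $t\in[0,\delta]$, in $\mathcal O$. Put

$$V(t,a,b):=Q(x_t;a,b),\qquad y:=\nabla_aV,\qquad B:=\nabla_x\psi(x_t,y)d.$$

From now on, $\nabla$ and $\operatorname{div}$ without a subscript act on $b$. We write $\|\cdot\|_p$ for the $L^1$ norm with weight $p$ at fixed $t$, and set $H:=DI_a$.

The function $V$ is Lipschitz and concave in $a$, and $\|\nabla V\|\le M$. Keeping the solution $y$ fixed gives

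$$V\big(t+s,a,b+\psi(x_{t+s},y)-\psi(x_t,y)\big)\le V(t,a,b),$$

with equality at $s=0$. Differentiating in $s$ yields

$$\partial_tV=-\langle B,\nabla V\rangle\qquad\text{a.e.} \tag{5.3}$$

For $h>0$, we smooth the solution in the cost variable only:

$$y_h(t,a,b):=\mathbb E[y(t,a+hZ,b)]=h^{-1}\mathbb E[Z\,V(t,a+hZ,b)]\in Y. \tag{5.4}$$

The second expression comes from Gaussian integration by parts, and shows that $y_h$ is Lipschitz in all variables. Let $B_h:=\nabla_x\psi(x_t,y_h)d$ and $C_h:=\nabla_x\psi(x_t,y_h)e$.

**Lemma 5.1.** *For every $t$ and every $z\in\mathbb R^k$,*

$$\|y(t,\cdot+z,\cdot)-y\|_p\le H\|z\|\qquad\text{and}\qquad\|y_h-y\|_p\le\sqrt k\,Hh. \tag{5.5}$$

*Moreover, $\|\nabla C_h\|\le LM/h$ and $|\operatorname{div}C_h|\le\sqrt k\,LM/h$, and the same bounds hold for $B_h$.*

*Proof.* Fix $y^\circ\in Y$. As $y_h$ is the gradient in $a$ of a smooth concave function, $\|\nabla_ay_h\|\le-\operatorname{div}_a(y_h-y^\circ)$. Integrating along segments and then by parts gives

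$$\|y_h(t,\cdot+z,\cdot)-y_h\|_p\le\|z\|\int_0^1\!\!\int\langle\nabla_ap,\ y_h(t,a+sz,b)-y^\circ\rangle\,da\,db\,ds\le H\|z\|.$$

Letting $h\downarrow0$ proves the first bound in (5.5). Averaging it over $z=hZ$ proves the second.

By (5.4), $\nabla y_h=h^{-1}\mathbb E[Z\,\nabla V(t,a+hZ,b)^\top]$, which has norm at most $M/h$. We have $\nabla C_h=\mathsf A\nabla y_h$, where $\mathsf A$ is the derivative of $\nabla_x\psi(x_t,\cdot)e$ at $y_h$, so $\|\mathsf A\|\le L$. Finally, $\operatorname{div}C_h=h^{-1}\mathbb E\langle\mathsf AZ,\nabla V(t,a+hZ,b)\rangle$ and $\mathbb E\|\mathsf AZ\|\le\sqrt kL$. □

## 5.2 The estimate

For vector fields $B'$ and $C'$, let $\mathcal N(B',C'):=(\nabla C')B'-(\operatorname{div}C')B'$. Define

$$\Phi_h(t):=-\int p\,\langle C_h,\nabla V\rangle\qquad\text{and}\qquad J_h(t):=\int p\,\langle\mathcal N(B_h,C_h),\nabla V\rangle.$$

By (5.5), for every $t$,

$$|\Phi_h(t)-\langle g(x_t),e\rangle|\le\sqrt k\,LMHh. \tag{5.6}$$

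**Proposition 5.2** (Commutator estimate)**.** *The function $\Phi_h$ is Lipschitz, and $|\Phi_h'-J_h|\le3\Gamma$ for a.e. $t$.*

*Proof.* Integration by parts gives

$$\Phi_h(t')-\Phi_h(t)=-\int p\,\langle C_h(t')-C_h(t),\nabla V(t)\rangle+\int\operatorname{div}(pC_h(t'))\,[V(t')-V(t)].$$

Hence $\Phi_h$ is Lipschitz. For a.e. $t$, the difference quotients of $C_h$ and $V$ converge boundedly a.e. as $t'\to t$. Also, $\operatorname{div}C_h(t')\to\operatorname{div}C_h(t)$ weakly-$*$ in $L^\infty$. With (5.3), we get

$$\Phi_h'=-\int p\,\langle\partial_tC_h,\nabla V\rangle-\int\big(\langle\nabla p,C_h\rangle+p\operatorname{div}C_h\big)\langle B,\nabla V\rangle. \tag{5.7}$$

From (5.3) and (5.4), $\partial_ty_h=-(\nabla y_h)B_h-R$, where, omitting the arguments $t$ and $b$,

$$R(a):=h^{-1}\mathbb E\big[Z\,\langle B(a+hZ)-B_h(a),\nabla V(a+hZ)\rangle\big].$$

Since $\|B(a+hZ)-B_h(a)\|\le L\|y(a+hZ)-y_h(a)\|$, the bounds (5.5) give

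$$\|R\|_p\le LMH\,\mathbb E\big[\|Z\|(\|Z\|+\sqrt k)\big]\le2kLMH.$$

The chain rule yields $\partial_tC_h=\nabla^2_{xx}\psi[d,e]-(\nabla C_h)B_h-\mathsf AR$. Substituting in (5.7),

$$\Phi_h'-J_h=\int p\,\big\langle\mathsf AR-\nabla^2_{xx}\psi[d,e]-(\operatorname{div}C_h)(B-B_h),\nabla V\big\rangle-\int\langle\nabla p,C_h\rangle\langle B,\nabla V\rangle.$$

The four terms are bounded in absolute value by $2kL^2M^2H$, $LM$, $kL^2M^2H$ and $G^2MI_b$, respectively. Their sum is at most $3\Gamma$. □

A direct bound on $J_h$ is of order $1/h$. However, a cancellation shows that $J_h$ changes only by a bounded amount when $h$ is doubled.

**Proposition 5.3** (Change of scale)**.** *For all $t$ and $h>0$,*

$$|J_h|\le2\sqrt k\,LM^2G/h\qquad\text{and}\qquad|J_h-J_{2h}|\le9\Gamma.$$

*Proof.* By Lemma 5.1, for any field $B'$,

$$\|\mathcal N(B',C_h)\|\le2\sqrt k\,LM\|B'\|/h, \tag{5.8}$$

and likewise with $B_h$ in place of $C_h$. This gives the first claim.

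Let $\Theta:=C_h-C_{2h}$. By (5.5), both $\|\Theta\|_p$ and $\|B_h-B_{2h}\|_p$ are at most $3\sqrt kLHh$. Consider the antisymmetric matrix field $\Omega_{ij}:=(B_{2h})_i\Theta_j-\Theta_i(B_{2h})_j$. Expanding the derivatives shows that $\sum_i\partial_i\Omega_{ij}$ is the $j$-th component of $\mathcal N(B_{2h},\Theta)-\mathcal N(\Theta,B_{2h})$. By bilinearity,

$$J_h-J_{2h}=\int p\,\big\langle\mathcal N(B_h-B_{2h},C_h)+\mathcal N(\Theta,B_{2h}),\nabla V\big\rangle+\sum_{i,j}\int p\,\partial_i\Omega_{ij}\,\partial_jV.$$

By (5.8), the first integral is at most $(6+3)kL^2M^2H$ in absolute value.

The last sum equals $-\sum_{i,j}\int\partial_ip\,\Omega_{ij}\,\partial_jV$. For $V$ mollified in $b$, this follows by integration by parts, because $\sum_{i,j}\Omega_{ij}\partial_i\partial_jV=0$. The general case follows by dominated convergence, with $\Omega$ kept fixed. As $\|\Omega\|\le4G^2$, the sum is bounded by $4G^2MI_b$. The total is at most $9\Gamma$. □

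We now combine the two propositions.

**Theorem 5.4** (Gradient estimate)**.** *In setting iii), the function $F$ is continuously differentiable on $\mathcal O$, and $\nabla F$ is given by (5.2). With $\Gamma$ as in (5.1), for all $x,x'\in\mathcal O$ and $\delta=\|x-x'\|>0$,*

$$\|\nabla F(x)-\nabla F(x')\|\le\Gamma\delta\Big(16+9\log_2^+\frac{GM}{\Gamma\delta}\Big). \tag{5.9}$$

*Proof.* Take $d=(x'-x)/\delta$, $h=\sqrt k\,LM\delta$ and $j=\lceil\log_2^+(GM/(\Gamma\delta))\rceil$. Proposition 5.3 gives $|J_{2^jh}|\le2GM/(2^j\delta)\le2\Gamma$, and hence $|J_h|\le(2+9j)\Gamma$. By Proposition 5.2 and (5.6),

$$|\langle g(x')-g(x),e\rangle|\le(5+9j)\Gamma\delta+2kL^2M^2H\delta\le(7+9j)\Gamma\delta.$$

As $e$ is an arbitrary unit vector, $g$ satisfies the bound (5.9) and is continuous.

By (5.3) and Fubini's theorem, $F(x')-F(x)=\int_0^\delta\langle g(x_t),d\rangle\,dt$ along every segment in $\mathcal O$. Therefore $\nabla F=g$. □

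**Remark 5.5** (Several stages)**.** The bound (5.9) does not involve $q_0$. In a multistage problem with stagewise independent noise and stages of the form (1.1b), the expected cost of all later stages can be included in $q_0$. If each stage is in setting iii), every expected cost-to-go function satisfies (5.9) with the constants of its own stage, whatever the horizon. □

## 5.3 Computing stationary points

Theorem 5.4 makes the mini-batch proximal gradient method of [8] applicable. We adapt its standard analysis to the logarithmic factor. Let $f=f_1+F$.

**Algorithm 1** Proximal stochastic gradient method for setting iii)

**Step 0 (Initialization)** Choose $x^0\in X$, $\varepsilon>0$ and a positive bound $\Delta_0\ge f(x^0)-\min_Xf$. Set
$$\eta=\frac\varepsilon{11},\quad\rho=\Gamma\Big(16+9\log_2^+\frac{9GM}\eta\Big),\quad N=\Big\lceil\frac{G^2M^2}{\eta^2}\Big\rceil,\quad T=\Big\lceil\frac{\rho\Delta_0}{\eta^2}\Big\rceil,\quad j=0.$$

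**Step 1 (Oracle calls)** Solve (1.1b) at $x^j$ for $N$ new independent samples. Let $g^j$ be the sample average of the integrand in (5.2).

**Step 2 (Next iterate)** Let $x^{j+1}$ minimize $f_1(x)+\langle g^j,x\rangle+\frac\rho2\|x-x^j\|^2$ over $X$.

**Step 3 (Loop)** Increase $j$ by one. If $j<T$, go to Step 1. Otherwise return $\hat x$ drawn uniformly from $x^1,\dots,x^T$.

**Corollary 5.6.** *In setting iii), Algorithm 1 returns a point with*

$$\mathbb E\operatorname{dist}^2\big(0,\ \partial f_1(\hat x)+\nabla F(\hat x)+N_X(\hat x)\big)\le\varepsilon^2,$$

*where $N_X$ is the normal cone. It uses $NT$ global second-stage solutions with their marginal prices, and $NT=O\big(\Gamma\Delta_0G^2M^2\varepsilon^{-4}\log(GM/\varepsilon)\big)$ as $\varepsilon\downarrow0$.*

*Proof.* Split the logarithm in (5.9) at $\Gamma\delta=\eta/9$ and use $s\log_2^+(c/s)\le c$. This gives $\|\nabla F(x)-\nabla F(x')\|\le\rho\delta+\eta$.

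Let $\delta_j=\|x^{j+1}-x^j\|$ and $e_j=\|g^j-\nabla F(x^j)\|$. The integrand in (5.2) is bounded by $GM$, so $\mathbb Ee_j^2\le\eta^2$. Strong convexity in Step 2 gives

$$f_1(x^{j+1})+\langle g^j,x^{j+1}-x^j\rangle+\rho\delta_j^2\le f_1(x^j).$$

Hence

$$f(x^{j+1})-f(x^j)\le(e_j+\eta)\delta_j-\tfrac\rho2\delta_j^2\le\tfrac1\rho(e_j+\eta)^2-\tfrac\rho4\delta_j^2.$$

Summing over $j$ shows that the average of $\mathbb E[\rho^2\delta_j^2]$ is at most $4\rho\Delta_0/T+16\eta^2\le20\eta^2$. By the optimality condition in Step 2, the distance in the statement, evaluated at $x^{j+1}$, is at most $2\rho\delta_j+\eta+e_j$. Its root mean square is therefore at most $(2\sqrt{20}+2)\eta\le\varepsilon$. □

# 6 Illustrative examples

A density for only one of $a$ and $b$ does not give differentiability. Indeed, $F(x)=|x|$ arises from $\psi=x$, $P=|\cdot|$, $Y=\{0\}$ and $b=0$, for any law of $a$. Likewise, $F(x)=-|x|$ arises from $q=xy$, $P=0$, $Y=[-1,1]$ and $a=0$, for any law of $b$. The examples below concern Theorem 4.1.

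## 6.1 The hypotheses of setting i) cannot be dropped

Let $Y=[0,1]$, $q=0$, $P=|\cdot|$, $b=0$ and $\mathcal T=\{0\}\cup\{j^{-4}:j\ge1\}$.

First remove the noise. Take $a=0$, $\psi=x-y^4$ and $q_0(y)=16|y^5\sin(\pi/y)|$, with $q_0(0)=0$. This $q_0$ is weakly convex, being the absolute value of a $C^2$ function. If $1/y=j+s$ with $j\geq 1$ an integer and $|s|\le\frac12$, then

$$|y^4-j^{-4}|\le4(3/2)^5|s|y^5\le32|s|y^5\le q_0(y).$$

It follows that $F(x)=\operatorname{dist}(x,\mathcal T)$. Its derivative has unbounded variation near $0$, so $F$ is neither DC nor CwC there.

Next keep the noise but remove weak convexity. Take $a$ uniform on $[-\frac12,\frac12]$, $\psi=x-y$ and $q_0=i_{\mathcal T}$. For $x$ close to $j^{-4}$, the solution is $y=j^{-4}$ for all these $a$. So $F'$ jumps by $2$ at every $j^{-4}$, and again $F$ is not DC.

## 6.2 A quadratic correction does not suffice

We construct an instance of setting ii) in which $-F$ is not weakly convex on any neighbourhood of $0$. Thus $f_1-(-F)$ is not a CwC decomposition, and $F_\mu$ cannot be replaced by a quadratic in Theorem 4.1.

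Take $n=m=1$, $k=4$, $q_0=0$, $q=y_2+xy_3$, $\psi=y_1+xy_4$, $P=2|\cdot|$, $a=0$, and $b$ uniform on $[0,1]$. For $j\ge1$, divide $[2^{-j},2^{1-j}]$ into $3N_j$ equal parts. Starting from the left endpoint, label the nodes $s$ cyclically with $(\alpha,\beta)=(0,0),(A_j,0),(0,A_j)$. Let $Y$ be the closed convex hull of all points $(s,s^2/2,\alpha,\beta)$. The positive decreasing sequence $A_j$ and the integers $N_j$ are chosen below.

Let $F^j$ be the expected recourse function obtained by setting $A_i=0$ for $i>j$. Then $|F(x)-F^j(x)|\le2A_{j+1}|x|$.

For $F^j$, only finitely many of the planar points $(s+x\beta,\ s^2/2+x\alpha)$ move with $x$. So there is $x_j\in(0,1/j]$ such that, for $|x|\le x_j$, these points remain the successive vertices of a convex graph over $[0,1]$ with slopes in $[0,2)$. The number $x_j$ depends only on the first $j$ blocks, since all slopes to the left of $2^{-j}$ are below $2^{-j}$.

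For such $x$, the recourse value is the height of this graph at $b$. By the trapezoidal formula, $F^j$ is a quadratic polynomial on $[-x_j,x_j]$, and each cycle of block $i\le j$ contributes $A_i^2/2$ to its leading coefficient.

Choose recursively $A_1=1$, $N_j\ge j/A_j^2$ and $A_{j+1}=\min\{A_j,x_j\}/4$. Then

$$F(x_j)+F(-x_j)-2F(0)\ge(j-1)x_j^2\qquad\text{for all } j,$$

which rules out weak convexity of $-F$ near $0$.

# 7 Conclusion

For compact second stages with smooth coupling and Lipschitz penalties, continuously distributed data provide structure that individual scenarios lack. In settings i) and ii), a convex program with one fixed regularization parameter yields an exact DC decomposition of the expected recourse function, with subgradient oracles. In setting iii), the expected recourse function has an almost Lipschitz gradient, however irregular the second-stage feasible set is.

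The results have limits. Hard constraints are covered only through exact penalties, and nonconvex second stages must be solved globally. Nonconvex recourse with random right-hand sides alone is not covered. We do not know whether the logarithm in (5.9) is necessary.

# Appendices

## A A localization estimate

**Lemma A.1.** *Let $A,K\subset\mathbb R^k$ be nonempty compact sets, with $K$ convex, and let $\tau,\delta,\nu>0$. Let $\chi\ge0$ be bounded and continuous on $[0,\tau]\times\mathbb R^k$, and let $v$ be a vector field with values in $K$. Suppose that $\chi$ and $v$ are smooth for $t>0$, with bounded derivatives when $t$ stays away from $0$, and that*

$$\partial_t\chi\le\tfrac\nu2\Delta\chi-\operatorname{div}(\chi v).$$

*Then, for a constant $C_\delta$ independent of $\nu$, $\chi$ and $v$,*

$$\int_A\chi(\tau,a)\,da\le e^{2\delta+\nu C_\delta}\int e^{-\operatorname{dist}(z,A-\tau K)/\delta}\chi(0,z)\,dz.$$

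*Proof.* Define $r_0(t,z):=\exp\big(-\operatorname{dist}(z,A-(\tau-t)K)/\delta\big)$. For $y\in K$ and $0\le s\le\tau-t$, convexity gives $sy+(\tau-t-s)K\subset(\tau-t)K$. Hence $r_0(t+s,z+sy)\le r_0(t,z)$.

Let $r$ be the convolution of $r_0$ in $z$ with a smooth probability density supported in the ball of radius $\delta^2$. It inherits this inequality, so $\partial_tr+\langle v,\nabla r\rangle\le0$ a.e. Since $\log r_0$ is $\delta^{-1}$-Lipschitz in $z$, we have $e^{-\delta}\le r/r_0\le e^\delta$ and $|\Delta r|\le Cr$, with $C$ depending only on $k$ and $\delta$.

The function $r$ and its derivatives decay exponentially, which justifies integration by parts. For a.e. $t>0$,

$$\frac d{dt}\int r\chi\le\int\chi\Big(\partial_tr+\langle v,\nabla r\rangle+\frac\nu2\Delta r\Big)\le\frac{\nu C}2\int r\chi.$$

As $r_0(\tau,\cdot)=1$ on $A$, Gronwall's inequality gives the claim with $C_\delta=C\tau/2$. □

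# References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014.

[2] F. Atenas, A. Jofré, P. Pérez-Aros, and D. Torregrosa-Belén. Lower- and upper-$C^2$ integrands: a structured class of functions for stochastic nonconvex optimization. arXiv:2610.37629, 2026.

[3] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *Advances in Neural Information Processing Systems*, 2020.

[4] J. Bolte, E. Pauwels, and C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.

[5] P. Borges, C. Sagastizábal, and M. Solodov. A regularized smoothing method for fully parameterized convex problems with applications to convex and nonconvex two-stage stochastic programming. *Math. Program.*, 189:117–149, 2021.

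[6] P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 165:207–209, 1994.

[7] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *International Conference on Machine Learning*, 2023.

[8] S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 155:267–305, 2016.

[9] E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.*, 3:201–230, 1950.

[10] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.*, 23, 2022.

[11] H. Li and Y. Cui. A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269, 2022.

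[12] C.-T. Lin and E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions. *Numer. Math.*, 87:701–735, 2001.

[13] Y. Lou, X. Luo, A. Wächter, and E. Wei. A decomposition framework for nonlinear nonconvex two-stage optimization. arXiv:2501.11700, 2025.

[14] F. Murat. Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 5:489–507, 1978.

[15] M. Nouiehed, J.-S. Pang, and M. Razaviyayn. On the pervasiveness of difference-convexity in optimization and statistics. *Math. Program.*, 174:195–222, 2019.

[16] R. Schultz. Continuity properties of expectation functions in stochastic integer programming. *Math. Oper. Res.*, 18:578–589, 1993.

[17] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

[18] K. Syrtseva, W. de Oliveira, S. Demassey, and W. van Ackooij. Minimizing the difference of convex and weakly convex functions via bundle method. Manuscript.

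[19] W. van Ackooij, S. Demassey, P. Javal, H. Morais, W. de Oliveira, and B. Swaminathan. A bundle method for nonsmooth DC programming with application to chance-constrained problems. *Comput. Optim. Appl.*, 78:451–490, 2021.

[20] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.*, 289:1–52, 1989.
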